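# The Angular Acceleration Needed to Keep a Gate in a Limited Field of View

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle flying toward a gate must eventually lose sight of it. We ask how long this can be postponed without leaving the planned trajectory. Trimarchi, Schiano and Tron enforce a conic field of view with a split Control Barrier Function (CBF), which uses distance estimates and gives no bound on the input. We show that keeping static features in view until the best attainable value of their barrier function drops below $\varepsilon$ takes angular acceleration of order $\varepsilon^{-1/2}$ in the worst case. This holds for a fully actuated rigid body and for a quadrotor with a forward-facing camera.

The upper bound is attained causally from sampled bearings, without distances. It assumes a start from rest with margin $\varepsilon$ and a reference that has bounded derivatives, stays away from the features and, for the quadrotor, away from free fall. The lower bound holds for a rectangular gate, even when the scene and the future are known. Finally, on a straight approach by a rigid body with constant nominal attitude, minimally invasive filters built on this barrier function either reject the reference with the camera centered or need order $\varepsilon^{-3/2}$, whatever their gains.

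## I. Introduction

Small aerial vehicles usually navigate with a camera fixed to the airframe, so they can keep a landmark in sight only by turning or by changing their path. In tasks such as drone racing, changing the path is costly. One would like to follow it exactly, and turn so that the next gate stays visible for as long as it fits in the image.

Visibility constraints have been handled with image-based feedback [2], receding horizon control [3], and time-optimal planning [4], [5]. The authors of [6] optimize the pointing of a conic sensor along a fixed path, and those of [7] restrict the attitude of a multirotor that follows a sphere of unknown size. Closest to this paper, the authors of [1] split a high-order CBF constraint [8] in two, so as to tolerate a bounded relative error in the distance. Their theorems concern one feature and unbounded inputs. For several features they note that the program may be infeasible and propose slack variables, a remedy also used under input bounds in [9]. To our knowledge, none of these works determines how the required actuation grows as the features come to fill the image.

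A related question has been studied in computational geometry. For points moving at bounded speed, the authors of [10] show that covering them with a disk within a factor $1+\varepsilon$ of the smallest one takes *speed* of order $\varepsilon^{-1/2}$. Here the aperture is fixed and the bearings have bounded acceleration. The speed can then be kept bounded, and the cost appears one derivative higher.

We prove three results about the model of [1], under the regularity assumptions of Section III. Call *margin* the largest value that a choice of attitude can give to the smallest of the barrier functions.

1. A causal controller tracks the reference exactly and keeps any number of features in view until the margin drops below $\varepsilon$. It uses no distances, bounded angular velocity, and angular acceleration $O(\varepsilon^{-1/2})$ (Theorem 1).
2. No controller improves this order in the worst case. For a rectangular gate, allowing a small tracking error $\eta$ still leaves a requirement of order $(\varepsilon+\eta)^{-1/2}$ (Theorem 2).
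3. For a rigid body with constant nominal attitude, retuning the filter of [1] does not reach this order. If the filter admits a centered straight approach to two features, it needs order $\varepsilon^{-3/2}$ from a slightly tilted start (Theorem 3).

The controller borrows three ideas: Glaeser's inequality for nonnegative functions [11], Moreau's successive projections onto a moving convex set [12], and the balanced refinement of set-valued maps from the theory of Lipschitz selections [13], [14].

## II. Notation and Preliminaries

### A. Notation

We write $\mathbb B$ for the closed unit ball of $\mathbb R^\nu$, $\nu\in\{2,3\}$, and $\Pi_A$ for the projection onto a compact convex set $A$. The *excess* $\operatorname{ex}(A,A')=\max_{x\in A}\operatorname{dist}(x,A')$ satisfies the triangle inequality. For a unit vector $v$, let $P_v=I-vv^T$. A bound on a derivative means that the previous derivative is Lipschitz with that constant.

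For a finite family $b=(b_1,\dots,b_N)$ in $\mathbb R^\nu$, let $\|b\|=\max_i\|b_i\|$. For $\lambda$ in the probability simplex, let $b_\lambda=\sum_i\lambda_ib_i$. Define
$$K(b)=\{x\in\mathbb B: b_i^Tx\ge1\ \ \forall i\},\qquad \mu(b)=\max_{x\in\mathbb B}\min_i b_i^Tx=\min_\lambda\|b_\lambda\|,$$
where the last equality is the minimax theorem. The function $\mu$ is positively homogeneous and 1-Lipschitz, and $K(b)\neq\emptyset$ exactly when $\mu(b)\ge1$. For $\|v\|\ge1$, let $\rho(v)=\sqrt{\|v\|^2-1}$.

### B. Preliminaries

We need three facts on the motion of convex sets.

**Lemma 1.** *If $\mu(b),\mu(b')\ge1$, then*
$$\operatorname{ex}(K(b),K(b'))\le\|b-b'\|+\max_\lambda\big(\rho(b_\lambda)-\rho(b'_\lambda)\big)_+. \tag{1}$$
*If moreover $\|b\|,\|b'\|\le B$ and $\|b-b'\|\le\delta$, then*
$$\operatorname{ex}(K(b),K(b'))\le\delta+\sqrt{2B\delta}, \tag{2}$$
$$\operatorname{ex}(K(b),K(b'))\le\delta+2B\delta/r\quad\text{whenever }\mu(b')\ge1+r^2,\ r>0. \tag{3}$$

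*Proof.* For a single vector $v$, the set $K(v)$ is the convex hull of the spherical cap with center $v/\|v\|$ and angular radius $\arctan\rho(v)$. The smallest rotation taking $v/\|v\|$ to $v'/\|v'\|$ moves unit vectors by at most $\|v-v'\|$. Adjusting the radius moves them by at most $(\rho(v)-\rho(v'))_+$. Taking convex hulls gives (1) for $N=1$.

In general, let $x\in K(b)$, let $D$ be the right side of (1), and set $A=\{x'\in\mathbb B:\|x'-x\|\le D\}$. For every $\lambda$ we have $x\in K(b_\lambda)$, hence $\max_{x'\in A}(b'_\lambda)^Tx'\ge1$. By the minimax theorem, $A$ meets $K(b')$.

Finally, $|\rho(b_\lambda)^2-\rho(b'_\lambda)^2|\le2B\delta$. This gives (2), and also (3), where $\rho(b'_\lambda)\ge r$. ∎

The set $K(b(t))$ can shrink arbitrarily fast. A one-sided form of Glaeser's argument [11] shows that it can reach new points only at bounded speed.

**Lemma 2.** *Suppose that $\|b\|,\|\dot b\|,\|\ddot b\|\le B$ and $\mu(b(t))\ge1$ for all $t\le s$. Then, for $s'\le s$,*
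$$\operatorname{ex}\big(K(b(s)),K(b(s'))\big)\le3B(s-s').$$

*Proof.* Fix $\lambda$ and let $f=\|b_\lambda\|^2-1$. On $(-\infty,s]$ we have $f\ge0$ and $\ddot f\le4B^2$. Hence
$$0\le f(t-r)\le f(t)-r\dot f(t)+2B^2r^2\qquad\text{for all }r\ge0.$$
Minimizing in $r$ gives $\dot f\le\sqrt8\,B\sqrt f$. Thus $\sqrt{f+\delta}$ has derivative at most $\sqrt2B$ for every $\delta>0$. Integrate, let $\delta\to0$, and apply (1). ∎

The next set is a balanced refinement in the sense of [13]. The inductive step adapts an argument of Przesławski and Rybiński that is reproduced there.

**Lemma 3.** *For $s$ in an interval $I$, let $G(s)\subset\mathbb B$ be nonempty, compact and convex, and let $\sigma(s)>0$ be nondecreasing. Suppose that $\operatorname{ex}(G(s),G(s'))\le\sigma(s)/6$ whenever $s'\le s$, and set*
$$S=\{x\in\mathbb B:\operatorname{dist}(x,G(s))\le\sigma(s)\ \ \forall s\in I\}.$$
*If $x\in\mathbb B$ and $\delta\ge0$ satisfy $\operatorname{dist}(x,G(s))\le\sigma(s)+\delta$ for all $s\in I$, then $S\ne\emptyset$ and $\operatorname{dist}(x,S)\le255\delta$.*

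*Proof.* By Helly's theorem, a family of compact convex sets in dimension at most three has a common point if every four of them do. It therefore suffices to satisfy any four of the constraints at a point of $\mathbb B$ within $255\delta$ of $x$. Index them by $s_1\le\dots\le s_4$, and write $G_j,\sigma_j$ for the data at $s_j$.

Starting from $x^0=x$, we construct $x^j\in\mathbb B$ that satisfies the first $j$ constraints and has $\|x^j-x\|\le(4^j-1)\delta$. Write $\operatorname{dist}(x^{j-1},G_j)=\sigma_j+\delta'$, so that $\delta'\le4^{j-1}\delta$. If $\delta'\le0$, take $x^j=x^{j-1}$.

Otherwise, let $v_j=\Pi_{G_j}x^{j-1}$ and $v_{i-1}=\Pi_{G_{i-1}}v_i$ for $i=j,\dots,2$. Then $\|v_1-v_i\|\le\sigma_i/2$ for $i\le j$. Set
$$x^j=(1-\theta)x^{j-1}+\theta v_1,\qquad\theta=\frac{\delta'}{\delta'+\sigma_j/2}.$$
The first $j-1$ constraints hold by convexity, and
$$\operatorname{dist}(x^j,G_j)\le(1-\theta)(\sigma_j+\delta')+\theta\sigma_j/2=\sigma_j.$$
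The step has length at most $\theta(\delta'+3\sigma_j/2)\le3\delta'$, which completes the induction. ∎

### C. Control Barrier Functions

Let $\gamma_1,\gamma_2:\mathbb R\to\mathbb R$ be class $\mathcal K$ functions (strictly increasing and zero at zero), with $\gamma_1$ differentiable. For a function $h$ of relative degree two, the high-order CBF constraint of [8] is
$$\ddot h+\Psi\ge0,\qquad\Psi=\gamma_1'(h)\dot h+\gamma_2(\dot h+\gamma_1(h)). \tag{4}$$
The method of [1, Theorem 3] decomposes $\ddot h=X_1+X_2$. With exact distances, it imposes
$$X_1+c_1\Psi\ge0,\qquad X_2+c_2\Psi\ge M,\qquad c_1+c_2=\gamma_0,\qquad c_2\in\mathcal I. \tag{5}$$
Here $c_1,c_2$ are decision variables, one pair for each feature. The constants $\gamma_0>0$, $M\ge0$ and the interval $\mathcal I$ are design parameters. A filter is *minimally invasive* if it applies the nominal input for as long as that input satisfies its constraints.

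## III. Field of View Control from Bearing Measurements

*a) Agent kinematics.* As in [1], the pose $(p,R)$ obeys
$$\dot p=v,\qquad\dot v=a,\qquad\dot R=R[\omega]_\times,\qquad\dot\omega=\alpha,$$
where $[\omega]_\times x=\omega\times x$. The optical axis is $z=Re_c$. With $\Omega=R\omega$, we have $\dot z=\Omega\times z$ and $\dot\Omega=R\alpha$.

For the *rigid body*, $a$ and $\alpha$ are free. For the *quadrotor*, $a+ge_3$ must be a nonnegative multiple of the thrust axis $Re_T$, and the camera faces forward: $e_c\perp e_T$.

*b) Sensing model.* The static features $q_1,\dots,q_N$ have distances $d_i=\|q_i-p\|$ and bearings $\beta_i=(q_i-p)/d_i$. The camera has half-aperture $\psi_F\in(0,\pi/2)$, and we set $c=\cos\psi_F$, $w=\sin\psi_F$. Feature $i$ is in view when the candidate barrier function of [1],
$$h_i(p,z)=\beta_i^Tz-c,$$
is nonnegative. The agent knows its attitude, so it can express the measured bearings in the inertial frame.

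*c) Control task.* A reference $p_{\rm ref}:\mathbb R\to\mathbb R^3$ is *$\Lambda$-regular* if:

- it is constant for $t\le0$ and stays at distance at least $1/\Lambda$ from the features;
- its first two derivatives are bounded by $\Lambda$;
- for the quadrotor, its third and fourth derivatives are also bounded by $\Lambda$, and $\|\ddot p_{\rm ref}+ge_3\|\ge1/\Lambda$.

Let $Z(t)$ be the set of optical axes compatible with exact tracking. For the rigid body, it is the unit sphere. For the quadrotor, it is the great circle orthogonal to $n=(\ddot p_{\rm ref}+ge_3)/\|\ddot p_{\rm ref}+ge_3\|$. The *margin* and its exit time are
$$m(t)=\max_{z\in Z(t)}\min_ih_i(p_{\rm ref}(t),z),\qquad T_\varepsilon=\inf\{t\ge0:m(t)<\varepsilon\}\in[0,\infty].$$

**Problem 1.** The agent starts at rest at $p_{\rm ref}(0)$, hovering if it is a quadrotor, with $h_i\ge\varepsilon$ for all $i$. Keep $p=p_{\rm ref}$ and all features in view on $[0,T_\varepsilon]$.

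Below, $C$ denotes constants that depend only on $\psi_F$, $\Lambda$ and $g$, and may change from line to line. They do not depend on $N$ or $\varepsilon$.

**Theorem 1.** *For either vehicle and every $\Lambda$, there are $\kappa,C>0$ with the following property. For each $\varepsilon\in(0,1-c]$, one causal controller solves Problem 1 for all scenes and all $\Lambda$-regular references, with*
$$h_i\ge\varepsilon/2,\qquad\|\omega\|\le C,\qquad\|\alpha\|\le C\varepsilon^{-1/2}\qquad\text{on }[0,T_\varepsilon].$$
*Besides the attitude and the current derivatives of the reference, it uses only bearings, sampled with period $\Delta=\kappa\sqrt\varepsilon$ and with arbitrary errors of norm at most $\Delta^2$. For the quadrotor, the component of $\alpha$ orthogonal to $e_T$ is bounded by $C$.*

**Remark 1.** The set of admissible axes may collapse with unbounded speed, so the controller cannot wait to reach its boundary. It keeps the axis within $O(r)$ of the set predicted $r$ seconds ahead, for all small $r$ at once. Lemmas 2 and 3 show that this can be done at bounded speed. Smoothing over a time $\Delta$ then costs margin $O(\Delta^2)$ and acceleration $O(1/\Delta)$.

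We first put both vehicles in one form. For the rigid body, let $E=I_3$. For the quadrotor, let the columns of $E(t)\in\mathbb R^{3\times2}$ form, with $n$, a positive orthonormal frame transported by $\dot E=[n\times\dot n]_\times E$. Write $z=Eu$ with $\|u\|=1$, and along the reference set
$$b_i(t)=\frac{E(t)^T\beta_i(t)}{c+\varepsilon},\qquad\text{so that}\qquad h_i=(c+\varepsilon)\,b_i^Tu-c. \tag{6}$$
Then $\mu(b(t))\ge1$ for all $t\le T_\varepsilon$, the family $b$ is constant for $t\le0$, and the initial axis $u_0$ lies in $K(b(0))$.

Let $t_k=k\Delta$, let $y_k$ be the measured value of $b(t_k)$, and set $y_{-1}=y_0$. By regularity and formula (19) of the Appendix, there is a constant $B\ge1$, independent of $N$ and $\varepsilon$, such that
$$\|b\|,\|\dot b\|,\|\ddot b\|\le B,\qquad\|y_k-b(t_k)\|\le B\Delta^2.$$
Fix the horizon $H=1/(2\sqrt B)$ and assume $\Delta\le H/4$. We consider only steps $k\ge0$ with $t_k\le T_\varepsilon$.

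### A. Velocity Control

On the window $W_k=[t_{k-1},t_{k-2}+H]$, define
$$r_k(s)=s-t_{k-2},\qquad\hat y_k(s)=y_k+\frac{s-t_k}{\Delta}(y_k-y_{k-1}).$$
Note that $r_k\ge\Delta$ and $Br_k^2\le1/4$. With $j=(s-t_{k-1})/\Delta\ge0$, the remainder formula for linear interpolation gives
$$\|\hat y_k(s)-b(s)\|\le B\Delta^2\big(\tfrac12j|j-1|+j+|j-1|\big)\le Br_k(s)^2. \tag{7}$$

The controller does not know $T_\varepsilon$, but it keeps an upper estimate. Starting from $\tau_{-1}=\infty$, let
$$\tau_k=\min\Big\{\tau_{k-1},\ \inf\{s\in W_k:\mu(\hat y_k(s))<1-Br_k(s)^2\}\Big\}.$$
By (7), every $s$ in the inner set has $\mu(b(s))<1$. Hence $\tau_k\ge T_\varepsilon\ge t_k$. On $I_k=W_k\cap(-\infty,\tau_k]$, define
$$\hat b_k(s)=\frac{\hat y_k(s)}{1-2Br_k(s)^2},\qquad G_k(s)=K(\hat b_k(s)).$$
By the definition of $\tau_k$ and continuity, $\mu(\hat y_k)\ge1-Br_k^2$ on $I_k$. Together with (7), this gives, on $I_k$,
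$$\mu(\hat b_k)\ge1+r_k^2,\qquad\mu(b)\ge1-2Br_k^2,\qquad\|\hat b_k-b\|\le Cr_k^2. \tag{8}$$

For a gain $L$, the update is $x_{-1}=u_0$ and
$$x_k=\Pi_{S_k}x_{k-1},\qquad S_k=\{x\in\mathbb B:\operatorname{dist}(x,G_k(s))\le Lr_k(s)\ \ \forall s\in I_k\}. \tag{9}$$

**Lemma 4.** *For some $L$ depending only on $B$, every $S_k$ is nonempty and $\|x_k-x_{k-1}\|\le C\Delta$.*

*Proof.* We first compare two horizons at the same step. Let $s'\le s$ lie in $I_k$, and put $r=r_k(s)$ and $\tilde b=b/(1-2Br^2)$. We have $\mu(\tilde b(t))\ge1$ for all $t\le s$: on $I_k$ by (8), and earlier because $t\le T_\varepsilon$. Thus Lemma 2 applies to $\tilde b$ with constant $2B$. At both $s$ and $s'$, the families $\tilde b$ and $\hat b_k$ differ by at most $Cr^2$. Using (2) twice and $s-s'\le r$, we obtain
$$\operatorname{ex}(G_k(s),G_k(s'))\le C_1r_k(s). \tag{10}$$

Next we compare two steps. For $k\ge1$, $s\in I_{k-1}\cap I_k$ and $r=r_k(s)$,
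$$\|\hat y_k(s)-\hat y_{k-1}(s)\|=\frac{s-t_{k-1}}\Delta\|y_k-2y_{k-1}+y_{k-2}\|\le5Br\Delta.$$
Also $0\le r_{k-1}(s)^2-r^2\le3r\Delta$. Hence $\|\hat b_k(s)-\hat b_{k-1}(s)\|\le Cr\Delta$, and (3) and (8) give
$$\operatorname{ex}(G_{k-1}(s),G_k(s))\le C_2\Delta. \tag{11}$$

At the first step $\hat y_0\equiv y_0$, so $\|\hat b_0(s)-b(0)\|\le Cr_0(s)^2$. By (2), after enlarging $C_1$, we have $\operatorname{dist}(u_0,G_0(s))\le C_1r_0(s)$. Take $L=\max\{6C_1,4/H\}$. Then $u_0\in S_0$ and $x_0=u_0$.

Now let $k\ge1$ and $s\in I_k$. If $s\in I_{k-1}$, then (11) gives
$$\operatorname{dist}(x_{k-1},G_k(s))\le Lr_k(s)+(L+C_2)\Delta.$$
If not, then $s$ lies beyond $W_{k-1}$, because $\tau_k\le\tau_{k-1}$. In that case $Lr_k(s)\ge L(H-\Delta)\ge2$, and the same inequality is trivial. By (10), Lemma 3 applies with $\sigma=Lr_k$ and $\delta=(L+C_2)\Delta$. ∎

### B. Acceleration Control

It remains to turn the sequence $x_k$ into a smooth motion that is valid all the way to $T_\varepsilon$.

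*Proof of Theorem 1.* Let $s_k=\min\{\tau_k,t_{k+2}\}$, so that $s_k\in I_k$ and $s_k\ge t_k$. Let $\ell_k$ be the affine function of time with
$$\ell_k(s)=\Pi_{G_k(s)}x_k\qquad\text{for }s\in\{t_{k-1},s_k\}.$$
Both values lie within $4L\Delta$ of $x_k$, and $\Delta\le s_k-t_{k-1}\le3\Delta$. Therefore $\|\dot\ell_k\|\le8L$.

By (8), $b_i^T\ell_k\ge1-C\Delta^2$ at the two endpoints. Between them, its second derivative $\ddot b_i^T\ell_k+2\dot b_i^T\dot\ell_k$ is bounded by $C$. Thus, on $[t_{k-1},s_k]$,
$$\ell_k\in\mathbb B,\qquad\|\ell_k-x_k\|\le4L\Delta,\qquad b_i^T\ell_k\ge1-C_3\Delta^2. \tag{12}$$
Set $\ell_{-1}\equiv u_0$. Since $\dot b(0)=0$, it satisfies (12) on $[0,\Delta]$, provided we take $C_3\ge B$.

With $\phi(x)=3x^2-2x^3$, define on $[t_k,t_{k+1}]$
$$\xi(t)=\ell_{k-1}(t)+\phi\Big(\frac{t-t_k}\Delta\Big)\big(\ell_k(t)-\ell_{k-1}(t)\big).$$
This curve is causal and continuously differentiable, with $\xi(0)=u_0$ and $\dot\xi(0)=0$. If $t\le T_\varepsilon$ lies in $[t_k,t_{k+1}]$, then $t\le\min\{s_{k-1},s_k\}$, where $s_{-1}=\Delta$. So (12) applies to both affine pieces, and Lemma 4 gives $\|\ell_k(t)-\ell_{k-1}(t)\|\le C\Delta$. Consequently,
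$$\xi\in\mathbb B,\qquad b_i^T\xi\ge1-C_3\Delta^2,\qquad\|\dot\xi\|\le C,\qquad\|\ddot\xi\|\le C/\Delta.$$

Choose $\kappa=\min\{H/4,(2C_3)^{-1/2}\}$. Then $b_i^T\xi\ge1-\varepsilon/2$, so $\|\xi\|\ge1/(2B)$. The unit vector $u=\xi/\|\xi\|$ therefore obeys derivative bounds of the same form, and $b_i^Tu\ge1-\varepsilon/2$. By (6), $h_i\ge\varepsilon/2$. The motion up to $t_k$ uses only earlier samples, so by induction every sample is taken with the features in view.

For the rigid body, apply $a=\ddot p_{\rm ref}$ and $\alpha=R^T\dot\Omega$, where $\Omega=u\times\dot u$ and $\dot\Omega=u\times\ddot u$. For the quadrotor, write $u=(\cos\vartheta,\sin\vartheta)$, apply the reference thrust, and take
$$\Omega=n\times\dot n+\dot\vartheta\,n,\qquad\dot\Omega=n\times\ddot n+\dot\vartheta\,\dot n+\ddot\vartheta\,n.$$
This keeps $Re_T=n$ and $z=Eu$. Every term is bounded by $C$ except the yaw term $\ddot\vartheta\,n$, which is bounded by $C/\Delta$. ∎

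**Remark 2.** Suppose that the features stop fitting in the cone at a time $T^*$, with $m(t)\ge k(T^*-t)$ on $[0,T^*]$ for some $k>0$. Then $T_\varepsilon\ge T^*-\varepsilon/k$. Under a large bound $\bar\alpha$ on the angular acceleration, the controller therefore gives up only $O(\bar\alpha^{-2})$ of the available viewing time.

## IV. Lower Bounds

### A. Arbitrary Controllers

With one feature, a rigid body can hold $h$ constant with bounded $\alpha$, by taking $\Omega=\beta\times\dot\beta$. Four features behave differently. Consider the upright rectangular gate
$$q_{1,2}=(c,\,0,\,\pm w),\qquad q_{3,4}=(1,\,w^2/c,\,\pm w). \tag{13}$$
Seen from the origin with $z=e_1$, all its corners lie on the boundary of the field of view.

**Theorem 2.** *For either vehicle and the gate (13), there are $\Lambda,T,\delta_0,\kappa_0>0$ with the following property. For each $\varepsilon\in[0,\delta_0]$, there is a $\Lambda$-regular reference with $T_\varepsilon\ge T$ such that, for all $\eta\in[0,\delta_0]$, every motion that keeps the corners in view and $\|p-p_{\rm ref}\|\le\eta$ on $[0,T]$ has*
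$$\operatorname*{ess\,sup}_{[0,T]}\|\alpha\|\ge\frac{\kappa_0}{\sqrt{\varepsilon+\eta}}.$$
*If $\varepsilon=\eta=0$, no bounded $\alpha$ suffices. For the rigid body, the reference moves on a straight segment.*

**Remark 3.** The agent climbs past the origin. The near post fills a diameter of the image, which pins the axis. By parallax, one far corner pushes the axis sideways before the crossing, and the other pushes it to the same side afterwards. The yaw angle is thus forced to behave like $|t|$, and the margin allows this corner to be rounded only over a time of order $\sqrt\varepsilon$.

*Proof.* Let $F_i=d_ih_i=(q_i-p)^Tz-c\|q_i-p\|$, which is 2-Lipschitz in $p$. At $p=(0,0,\zeta)$, uniformly over unit vectors $z$ (see the Appendix),
$$\begin{aligned}F_{1,2}&=c(z_1-1)\pm w(z_3+c\zeta)-\zeta z_3-\tfrac12c^3\zeta^2+O(|\zeta|^3),\\ F_{3,4}&=(z_1-1)+\tfrac{w^2}cz_2\pm w(z_3+c^2\zeta)-\zeta z_3+O(\zeta^2).\end{aligned} \tag{14}$$

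*Step 1: the gate fits in the cone.* Consider the axis $\bar z(\zeta)=(1,w|\zeta|,-c\zeta)/\sqrt{1+\zeta^2}$. Substitution in (14) gives
$$F_{1,2}=\tfrac12cw^2\zeta^2+O(|\zeta|^3),\qquad F_{3,4}\ge w(1-c)\Big(\frac{1+c}c-c\Big)|\zeta|-O(\zeta^2).$$
Moreover, the derivative of $h_i$ with respect to $p$ in the direction $e_1$ equals $-w^2/d_i$ at $p=0$, $z=e_1$. Hence there is $k_0>0$ such that, for small $|\chi|$ and $|\zeta|$,
$$h_i\big((0,0,\zeta),\bar z(\zeta)\big)\ge k_0\zeta^2,\qquad-C\le\partial_\chi h_i\big((\chi,0,\zeta),\bar z(\zeta)\big)\le-k_0. \tag{15}$$

*Step 2: the reference.* Shift time so that the motion starts at $t=-2$. Let $f_0$ be smooth, supported in $[-1,1]$, equal to $t$ near zero, and such that $tf_0(t)\ge0$. Let $f_1\ge0$ be smooth and supported in $[-2,-1]$, with $\int f_1=-\int_{-1}^0f_0=:J>0$. For a small constant $V>0$ and some $A\in[0,2]$, set
$$\zeta=V(f_0+Af_1),\qquad p_{\rm ref}=(\chi-\varepsilon/k_0,\ 0,\ \zeta).$$
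For the rigid body, take $A=0$ and $\chi\equiv0$. For the quadrotor, define $\chi$ by
$$\ddot\chi=c\zeta(\ddot\zeta+g),\qquad\chi(0)=\dot\chi(0)=0.$$
This equation says exactly that $\bar z(\zeta(t))\perp n(t)$.

Since $\int_{-2}^0\zeta(\ddot\zeta+g)=gVJ(A-1)+O(V^2)$, for small $V$ some $A\in[0,2]$ makes this integral vanish. The quadrotor reference is then at rest for $t\le-2$. Taking $V$ small also ensures $|\ddot\zeta|\le g/2$. Then $\dot\chi$ rises from zero on $[-2,-1]$ and falls back to zero on $[-1,0]$. Thus $\chi\le0$ for $t\le0$, and $\chi=cgVt^3/6$ near zero.

For both vehicles, $\chi$ and $\zeta$ are $O(V)$ on $[-2,1]$, so (15) applies if $V$ and $\delta_0$ are small. It gives
$$m(t)\ge\varepsilon+k_0\zeta(t)^2-C\chi(t)_+\ge\varepsilon\qquad\text{for }t\le\bar t,$$
where $\bar t>0$ is a small constant such that $\zeta=Vt$ on $[-\bar t,\bar t]$. The reference stays at distance at least $w/2$ from the corners and is $\Lambda$-regular for a fixed $\Lambda$. Take $T=2+\bar t$.

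*Step 3: the axis must turn a corner.* Consider a motion as in the statement, with $\delta=\varepsilon+\eta>0$. For $|t|\le\bar t$, it satisfies $F_i((0,0,Vt),z(t))\ge-C(\delta+|t|^3)$. Adding the inequalities for $F_1$ and $F_2$, and using $2(1-z_1)\ge z_2^2+z_3^2$, we get
$$c(z_2^2+z_3^2)+2Vtz_3\le C(\delta+t^2),\qquad\text{hence}\qquad|z_2|,|z_3|\le C(\sqrt\delta+|t|).$$
Now add the inequalities for $F_2,F_3$ if $t>0$, and for $F_1,F_4$ if $t<0$. The terms $\pm wz_3$ cancel and $z_1\le1$, so
$$z_2(t)\ge3k_1|t|-C(\delta+t^2),\qquad3k_1=Vc^2(1-c)/w.$$
Let $D(t)=\frac12(z_2(t)+z_2(-t))-z_2(0)$. After decreasing $\bar t$, there are constants $k_2,C_0$ such that
$$2k_1t\le D(t)\le k_2t\qquad\text{for }\underline t\le t\le\bar t,\quad\underline t=C_0\sqrt\delta. \tag{16}$$

*Step 4: the corner requires angular acceleration.* A rapidly spinning body can have large $\ddot z$ with $\alpha=0$, so we compare $z$ with the uniform rotation $z^\circ(t)=\exp(t[\Omega(0)]_\times)z(0)$. Suppose $\|\alpha\|\le\bar\alpha$. Differentiating $\exp(-t[\Omega(0)]_\times)z(t)$ gives $\|z-z^\circ\|\le\bar\alpha t^2/2$. By Rodrigues' formula, the analogue $D^\circ$ of $D$ for $z^\circ$ is a constant multiple of $\sin^2(\varpi t/2)$, where $\varpi=\|\Omega(0)\|$.

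Put $Q=\pi^2(k_1+k_2)/k_1$, and take $\delta_0$ so small that $Q\underline t\le\bar t$. Suppose that $\bar\alpha Q\underline t\le2k_1$. Then (16) gives
$$k_1t\le D^\circ(t)\le(k_1+k_2)t\qquad\text{on }[\underline t,Q\underline t].$$
In particular, $D^\circ$ has no zero in $[Q\underline t/2,Q\underline t]$, so $0<\varpi Q\underline t<2\pi$. Using $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$, we find
$$\frac{Q^2}{\pi^2}\le\frac{D^\circ(Q\underline t/2)}{D^\circ(\underline t)}\le\frac{Q(k_1+k_2)}{2k_1}=\frac{Q^2}{2\pi^2},$$
a contradiction. Hence $\bar\alpha>2k_1/(QC_0\sqrt\delta)$. The case $\varepsilon=\eta=0$ follows by applying the result with $\eta\downarrow0$. ∎

**Remark 4.** Theorem 2 is a statement about motions, so it also binds controllers that know the scene and the future. With $\eta=0$, it shows that the order in Theorem 1 is optimal. With $\varepsilon=0$, it shows that any controller that keeps this gate in view with $\|\alpha\|\le\bar\alpha$ has tracking error at least $\min\{\delta_0,\kappa_0^2/\bar\alpha^2\}$.

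### B. Barrier Function Filters

Let a rigid body approach two posts head-on:
$$q_{1,2}=(c,\pm w,0),\qquad p_{\rm ref}(t)=(t^2/2-1)e_1\quad\text{for }0\le t\le2, \tag{17}$$
at rest before this interval and with constant velocity after it. This reference is regular, so Theorem 1 applies to it. The nominal input is $(a,\alpha)=(\ddot p_{\rm ref},0)$. The terms $X_1,X_2$ used in [1] are recalled in the Appendix.

**Theorem 3.** *There are $\varepsilon_1,\kappa_1>0$, depending only on $\psi_F$, with the following property. In scenario (17), let $0<\varepsilon\le\varepsilon_1$, and impose either (4) or (5) on both features, with exact distances and any common choice of parameters. Then at least one of the following holds.*

1. *At some time $t\in[0,T_\varepsilon]$, with the agent on the reference and the camera centered and still ($z=e_1$, $\omega=0$), no $\alpha$ satisfies the constraints together with $a=\ddot p_{\rm ref}$.*
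2. *From some initial attitude allowed in Problem 1, every minimally invasive filter that solves the problem has $\sup\|\omega\|\ge\kappa_1\varepsilon^{-1/2}$ and $\operatorname{ess\,sup}\|\alpha\|\ge\kappa_1\varepsilon^{-3/2}$.*

**Remark 5.** The constraints do not distinguish a small $h$ caused by proximity from a small $h$ caused by tilt. Gains that tolerate the first also tolerate the second, and the filter then starts turning too late.

*Proof.* On $[0,\sqrt2]$, the common distance $d(t)$ decreases to 1, and $\beta_{1,2}=(\cos\varphi,\pm\sin\varphi,0)$ with $\sin\varphi=w/d$. The margin is $m=\cos\varphi-c$, with $\dot m=-w^2t/d^3$ and $m(\sqrt2)=0$. For the fixed axis $z=(\cos\theta,0,\sin\theta)$ and the nominal input, both features have (see the Appendix)
$$\begin{gathered}h=\cos\theta\cos\varphi-c,\qquad\dot h=-\cos\theta\,\frac{w^2t}{d^3},\\ X_2=-(h+c)\frac{w^2t^2}{d^4},\qquad X_1=2X_2-\cos\theta\,\frac{w^2}{d^3}.\end{gathered} \tag{18}$$

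Suppose that the first alternative fails. At $z=e_1$, $\omega=0$, an input $\alpha$ adds $\pm\dot\Omega_3\sin\varphi$ to the two values of $X_2$, and changes nothing else. One of these contributions is nonpositive, so the constraints of that feature hold with $\alpha=0$. By symmetry, the nominal input is feasible for $\theta=0$ throughout $[0,T_\varepsilon]$. In case (5), the inequalities $X_1<0$ and $X_2\le0$ also force $\Psi>0$ and $c_1,c_2\ge0$.

Now start with $\cos\theta=(c+\varepsilon)/(c+3\varepsilon)$, taking $\varepsilon_1<m(0)/3$. For $t\le T_{3\varepsilon}$, the nominal motion has $\varepsilon\le h(t)\le m(t)$. So there is $t'\in[t,T_\varepsilon]$ at which the centered motion has the same value of $h$. By (18), each of $\dot h,X_1,X_2$ is at least as large in the tilted motion at $t$ as in the centered motion at $t'$. The same holds for $\Psi$, which is nondecreasing in $\dot h$. The constraints therefore hold in the tilted motion, with the same $c_1,c_2$. A minimally invasive filter leaves the camera still until $T_{3\varepsilon}$.

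At that time, the axis makes an angle $\theta=(2+o(1))\sqrt{\varepsilon/c}$ with $e_1$. At $T_\varepsilon$, the condition $h_1+h_2\ge0$ requires $z_1\ge c/(c+\varepsilon)$, that is, an angle of at most $(\sqrt2+o(1))\sqrt{\varepsilon/c}$. Starting from $\omega=0$, the axis must thus turn by at least $\frac12\sqrt{\varepsilon/c}$ in a time $T_\varepsilon-T_{3\varepsilon}\le C\varepsilon$. Both bounds follow. ∎

## V. Conclusions

For static features, a conic field of view and regular references, keeping the features visible down to margin $\varepsilon$ takes angular acceleration $\Theta(\varepsilon^{-1/2})$ in the worst case. Equivalently, a bound $\bar\alpha$ on the angular acceleration allows a margin of order $\bar\alpha^{-2}$, and sampled bearings are enough to reach it. Filters built on the candidate of [1] stop at order $\bar\alpha^{-2/3}$, in the sense of Theorem 3.

The constants have not been optimized. The controller assumes an exact vehicle model, does not follow a nominal attitude, and solves a semi-infinite convex problem in at most three variables at each step. Theorem 3 does not rule out other barrier functions, and the sets $S_k$ suggest where to look for one of optimal order.

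## Appendix

*Bearing derivatives.* Differentiating $q-p=d\beta$ twice, with $\dot d=-\beta^Tv$ and $\beta^T\ddot\beta=-\|\dot\beta\|^2$, gives
$$\dot\beta=-\frac{P_\beta v}d,\qquad\ddot\beta=\frac{-P_\beta a+2(\beta^Tv)\dot\beta}d-\|\dot\beta\|^2\beta. \tag{19}$$

*The splitting.* The decomposition of [1] is
$$X_1=\frac{-z^TP_\beta a+2(\beta^Tv)\,z^T\dot\beta}d,\qquad X_2=\ddot h-X_1.$$
When $\omega=0$, formula (19) gives $X_2=-(h+c)\|\dot\beta\|^2+\beta^T(\dot\Omega\times z)$. In scenario (17), with $z=(\cos\theta,0,\sin\theta)$ fixed, we have $a=e_1$, $v=te_1$, and
$$z^TP_\beta e_1=\cos\theta\,\frac{w^2}{d^2},\qquad\beta^Tv=t\cos\varphi,\qquad\|\dot\beta\|=\frac{wt}{d^2}.$$
Substitution yields (18).

*The gate.* For (13), $\|q_{1,2}\|=1$ and $\|q_{3,4}\|^2=1+w^2+w^4/c^2=1/c^2$. At $p=(0,0,\zeta)$,
$$\begin{aligned}d_{1,2}&=\sqrt{1\mp2w\zeta+\zeta^2}=1\mp w\zeta+\tfrac12c^2\zeta^2+O(|\zeta|^3),\\ d_{3,4}&=\sqrt{c^{-2}\mp2w\zeta+\zeta^2}=c^{-1}\mp cw\zeta+O(\zeta^2).\end{aligned}$$
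Inserting these in $F_i=(q_i-p)^Tz-cd_i$ yields (14).
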